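# A Short Analysis and Explicit Tuning of Decentralized Probabilistic Auto-Scaling

Claude

*Autonomous unpublished manuscript*

## Abstract

In the DEPAS auto-scaling algorithm, each node of an overloaded system decides at random whether to add a node. Caprarescu, Kaslik and Petcu showed that one cycle restores the average load to a target interval with a prescribed probability, once the number of nodes or the length of the interval is large enough. Their model has identical, synchronized nodes that know the average load, which is above the interval and below twice the desired load. In the same model, we derive both parts of their theorem from one inequality that does not depend on the load. The proof is short and self-contained, and it gives both thresholds in closed form. Changing one estimate gives thresholds that nearly match the published numerical ones in the four examples reported.

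## 1. Introduction

A service hosted in the cloud can follow its workload by renting and releasing machines. In a large system, it is attractive to leave these decisions to the machines themselves, so that no central manager is needed. The decentralized probabilistic auto-scaling (DEPAS) algorithm [1] does this by means of independent random choices. Its user therefore needs to know how likely these choices are to produce an acceptable load.

Caprarescu, Kaslik and Petcu answered this question in [2, Theorem 4]. For a cycle in which nodes are added, they obtained a threshold on the system size and a threshold on the allowed load variation, each sufficient for a prescribed probability of success. Their proof, the only earlier one known to us, starts from Chernoff–Hoeffding bounds whose exponents depend on the current load. It finds a threshold for each load and then takes suprema. This requires four subcases, several monotonicity arguments and repeated use of the implicit function theorem.

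In this paper, the load is eliminated in the first step. The relative error of the new load is at most the difference between the fraction of nodes that add a node and the expected value of that fraction. This difference has a classical tail bound that is the same for every load, and which we prove in a few lines. The two parts of the theorem follow by solving that bound for either of its two variables. No result of [2] is used in the proof.

Section 2 fixes the model and bounds the load error. Section 3 proves the theorem. Section 4, which is not needed for that proof, sharpens the constants for tuning, and Section 5 compares them with the published values. Section 6 discusses related work, and Section 7 concludes.

## 2. The DEPAS model

We work under the assumptions of [2]. The system has $n\ge1$ nodes of equal capacity. They act simultaneously and know the exact average load $L$, and the total workload stays constant during a cycle. The aim is to bring the average load into $(L_0-\delta,L_0+\delta)$. Table 1 lists the notation.

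**Table 1.** Notation.

| Symbol | Meaning |
|---|---|
| $L_0\in(0,1)$ | Desired load |
| $\delta$ and $\varepsilon=\delta/L_0$ | Allowed load variation, absolute and relative |
| $L$ and $L'$ | Average load before and after the cycle |
| $p=(L-L_0)/L_0$ | Probability that a given node adds a node |
| $S_n$ and $Y=S_n/n$ | Number of added nodes, and its ratio to $n$ |
| $P_0\in(0,1)$ | Required correctness probability |

We call $L$ *admissible* if $L_0+\delta\le L<2L_0$, that is, if $\varepsilon\le p<1$. No load is admissible when $\delta\ge L_0$, so we assume throughout that $0<\delta<L_0$. At an admissible load, each node independently adds one node with probability $p$. Thus $S_n$ is binomial with parameters $n$ and $p$, and

$$
L'=\frac{nL}{n+S_n}=L_0\,\frac{1+p}{1+Y}. \tag{1}
$$

**Definition 1.** The *correctness probability* of a cycle is $C(n,L,\delta)=P(|L'-L_0|<\delta)$.

Put $M(n,L,x)=n(L-x)/x$. Solving $L_0-\delta<nL/(n+S_n)<L_0+\delta$ for $S_n$ gives

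$$
C(n,L,\delta)=P\big(M(n,L,L_0+\delta)<S_n<M(n,L,L_0-\delta)\big),
$$

which is the probability that appears in [2, Theorem 4].

**Theorem 1.** *For every admissible load, $C(n,L,\delta)\ge P(|Y-p|<\varepsilon)$.*

*Proof.* By (1), and since $Y\ge0$,

$$
\frac{|L'-L_0|}{L_0}=\frac{|Y-p|}{1+Y}\le |Y-p|. \qquad\square
$$

## 3. Theoretical analysis

Parts (a) and (b) below are the two parts of [2, Theorem 4], with explicit thresholds. In (b), the original statement asks only for $\delta^\star\in(0,1)$. The bound $\delta^\star<3L_0/4$ also ensures that the conclusion covers a nonempty range of loads.

**Theorem 2.** *In the model of Section 2, every admissible load satisfies*

$$
C(n,L,\delta)\ge 1-2e^{-2n\varepsilon^2}. \tag{2}
$$

*Consequently, the following hold for every $P_0\in(0,1)$, with $\Lambda=\ln\frac{2}{1-P_0}$.*

**a.** *Given $\delta=\delta_0$, let*

$$
n^\star=\left\lceil \frac{L_0^2\,\Lambda}{2\delta_0^2}\right\rceil .
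$$

*Then $C(n,L,\delta_0)\ge P_0$ for all $n\ge n^\star$ and all admissible $L$.*

**b.** *Given $n=n_0$ with*

$$
1-(1/3)^{n_0}-(2/3)^{n_0}>P_0, \tag{3}
$$

*let*

$$
\delta^\star=L_0\sqrt{\frac{\Lambda}{2n_0}} .
$$

*Then $0<\delta^\star<3L_0/4$, and $C(n_0,L,\delta)\ge P_0$ for all $\delta\ge\delta^\star$ and all admissible $L$.*

*Proof.* Fix $q\in(p,1]$ and consider the binomial tail as a function of the success probability:

$$
F(t)=\sum_{nq\le k\le n}\binom nk t^k(1-t)^{n-k}.
$$

We have $0<F\le1$ on $(0,1]$. Differentiation multiplies the $k$-th term by $\frac{k-nt}{t(1-t)}$. Since $k\ge nq$ and $t(1-t)\le\frac14$,

$$
(\ln F)'(t)\ \ge\ \frac{n(q-t)}{t(1-t)}\ \ge\ 4n(q-t),\qquad p\le t<q. \tag{4}
$$

Integrating from $p$ to $q$ and using $F(q)\le1$, we get

$$
P(Y\ge q)=F(p)\le e^{-2n(q-p)^2}.
$$

For $q>1$ the event $Y\ge q$ is empty. Hence $P(Y-p\ge\varepsilon)\le e^{-2n\varepsilon^2}$, for any $p\in(0,1)$. The same bound for $1-Y$ and $1-p$ gives $P(p-Y\ge\varepsilon)\le e^{-2n\varepsilon^2}$. Now (2) follows from Theorem 1.

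The right-hand side of (2) is at least $P_0$ exactly when

$$
2n\delta^2\ge L_0^2\,\Lambda .
$$

Solving for $n$ gives $n^\star$, and solving for $\delta$ gives $\delta^\star$. Finally, (3) implies $1-P_0>2\cdot3^{-n_0}$, so $\Lambda<n_0\ln3$ and $(\delta^\star/L_0)^2<\frac12\ln3<\frac9{16}$. $\square$

**Remark 1.** If only the existence of thresholds is wanted, even the exponential bound can be avoided.

For (a), Theorem 1 and Chebyshev's inequality give $C\ge1-1/(4n\varepsilon^2)$. The possibility of using Chebyshev-type bounds is already noted in [2].

For (b), let $\varepsilon\ge\max\{1/2,P_0^{1/n}\}$, a threshold smaller than $1$. With probability $p^n\ge\varepsilon^n\ge P_0$ every node adds a node, and then $|L'-L_0|/L_0=(1-p)/2\le1/4<\varepsilon$. So hypothesis (3) is unnecessary for existence. This threshold is of little use for tuning, because it does not decrease with $n$, whereas the one in Theorem 2 is of order $n^{-1/2}$.

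**Remark 2.** Like [2, Theorem 4], Theorem 2 concerns additions only. At a load $L\le L_0-\delta$, each node removes itself with probability $1-L/L_0$. The probability that all $n$ nodes do so tends to $1$ as $L\to0$. A uniform guarantee for removals would therefore need a positive lower bound on the load.

## 4. A sharper bound for DEPAS tuning

For small $\varepsilon$, the exponent in (2) can be nearly doubled while remaining independent of the load. It suffices to keep the denominator in (1) and to replace $t(1-t)\le\frac14$ by

$$
8t(1-t)\le(1+t)^2, \tag{5}
$$

which is the inequality $(1-3t)^2\ge0$. For $x>-1$, put

$$
\psi(x)=\ln(1+x)-\frac{x}{1+x}.
$$

**Theorem 3.** *In the model of Section 2, every admissible load satisfies $C(n,L,\delta)\ge1-R(n,\varepsilon)$, where*

$$
R(n,\varepsilon)=e^{-8n\psi(\varepsilon)}+e^{-8n\psi(-\varepsilon)}.
$$

*Proof.* For $x\in\{\varepsilon,-\varepsilon\}$, define $q$ by $1+p=(1+x)(1+q)$. By (1), the event $L'\ge L_0+\delta$ is $Y\le q$ with $x=\varepsilon$, where $q<p$. The event $L'\le L_0-\delta$ is $Y\ge q$ with $x=-\varepsilon$, where $q>p$. Either event is empty if its $q$ lies outside $[0,1]$.

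Otherwise, the event has probability at most $e^{-nI}$, where

$$
I=\int_p^q\frac{q-t}{t(1-t)}\,dt .
$$

For $q>p$, this follows by integrating the first inequality in (4). For $q<p$, apply it to $1-Y$ and note that $I$ is unchanged when $(p,q)$ is replaced by $(1-p,1-q)$.

In both cases, $I$ is the integral of $|q-t|/(t(1-t))$ over the interval with endpoints $p$ and $q$. Hence (5) gives

$$
I\ge8\int_p^q\frac{q-t}{(1+t)^2}\,dt
=8\left(\ln\frac{1+p}{1+q}+\frac{1+q}{1+p}-1\right)=8\psi(x).
$$

Adding the bounds for the two events completes the proof. $\square$

Since $\psi(0)=0$ and $\psi'(x)=x/(1+x)^2$, both $\psi(\varepsilon)$ and $\psi(-\varepsilon)$ are positive and increasing in $\varepsilon\in(0,1)$. Thus $R$ decreases in each variable, and it tends to $0$ as $n\to\infty$. Moreover,

$$
8\psi(1/2)>0.57>\ln(3/2),\qquad 8\psi(-1/2)>2.4>\ln 3,
$$

so (3) implies $R(n_0,1/2)<1-P_0$.

Under the hypotheses of Theorem 2, each of the two tuning problems is therefore solved by a single bisection on the condition $R(n,\varepsilon)\le1-P_0$. The algorithms of [2] step through a grid of load values. Here no grid is needed, and the result is valid for every admissible load.

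## 5. Numerical results

Table 2 covers the four examples given in the text of [2, Section 5], all with $L_0=0.8$ and $P_0=0.99$. The last two columns are quoted from that paper. Our values of $\delta$ are rounded up to three decimals.

**Table 2.** Thresholds for $L_0=0.8$ and $P_0=0.99$.

| Given | Sought | Theorem 2 | Theorem 3 | Chernoff algorithm [2] | Binomial estimate [2] |
|---|---|---|---|---|---|
| $\delta=0.05$ | $n$ | 679 | 344 | 342 | 224 |
| $\delta=0.15$ | $n$ | 76 | 42 | 41 | 30 |
| $n=100$ | $\delta$ | 0.131 | 0.095 | 0.094 | 0.075 |
| $n=1000$ | $\delta$ | 0.042 | 0.030 | 0.030 | 0.023 |

At the four entries for Theorem 3, $R$ is approximately $0.0099$, $0.0096$, $0.0091$ and $0.0074$.

In these examples, the closed form of Theorem 2 asks for about twice as many nodes as the Chernoff algorithm. Theorem 3 does not improve on that algorithm, but it comes within two nodes of it, and within $0.001$ in $\delta$ at the precision shown.

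## 6. Related work

DEPAS was introduced and simulated by Calcavecchia et al. [1]. The Bernoulli model, the correctness probability, the rescaling to $p$ and $\varepsilon$, and the use of exponential tail bounds for this problem all come from [2]. Caprarescu and Petcu [3] later extended the algorithm to nodes of different capacities and showed that the expected change in capacity is the optimal one.

The tail bound proved inside Theorem 2 is classical. It is due to Okamoto [4] for the binomial distribution and to Hoeffding [5] for bounded summands. The integral $I$ of Section 4 is the Kullback–Leibler divergence, so $e^{-nI}$ is Chernoff's bound [6]. Mulzer [7] surveys several proofs of it. We claim no novelty for the derivation in (4). Differentiating a probability in its parameter is a standard device in percolation [8], and (4) is an infinitesimal form of the likelihood ratio argument presented by Chen [9].

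Inequality (5) is the two-point case of the Kantorovich inequality $E[Z^2]\le\frac98(E[Z])^2$ for $1\le Z\le2$. Explicit sample sizes that are uniform in $p$ are also known in binomial estimation, for instance under a mixed absolute and relative error criterion [10].

What this paper adds is the reduction of the DEPAS theorem to a bound that does not involve the load, and the thresholds that follow from it.

## 7. Conclusions

For one synchronized addition cycle with identical nodes and exact load information, the relative load error is at most the sampling error of the nodes' decisions. Both parts of the theorem of Caprarescu, Kaslik and Petcu then follow from the single sufficient condition

$$
2n\delta^2\ge L_0^2\ln\frac{2}{1-P_0}.
$$

The same argument, with one estimate changed, gives a sharper tuning rule that needs no search over the load.

## References

[1] N. M. Calcavecchia, B. A. Caprarescu, E. Di Nitto, D. J. Dubois, D. Petcu, DEPAS: a decentralized probabilistic algorithm for auto-scaling, arXiv:1202.2509 (2012).

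[2] B. A. Caprarescu, E. Kaslik, D. Petcu, Theoretical analysis and tuning of decentralized probabilistic auto-scaling, arXiv:1202.2981 (2012).

[3] B. A. Caprarescu, D. Petcu, Decentralized probabilistic auto-scaling for heterogeneous systems, arXiv:1203.3885 (2012).

[4] M. Okamoto, Some inequalities relating to the partial sum of binomial probabilities, Ann. Inst. Statist. Math. 10 (1959) 29–35.

[5] W. Hoeffding, Probability inequalities for sums of bounded random variables, J. Amer. Statist. Assoc. 58 (1963) 13–30.

[6] H. Chernoff, A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations, Ann. Math. Statist. 23 (1952) 493–507.

[7] W. Mulzer, Five proofs of Chernoff's bound with applications, arXiv:1801.03365 (2018).

[8] G. Grimmett, Percolation, 2nd ed., Springer, 1999, Chapter 2.

[9] X. Chen, A likelihood ratio approach for probabilistic inequalities, arXiv:1308.4123 (2013).

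[10] X. Chen, Probability estimation with truncated inverse binomial sampling, arXiv:1908.06907 (2019).
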